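# A Short Proof of the PDE Characterization of Risk Probabilities for Stochastic Safety-Critical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed estimation of long-term risk rests on a result of Wang, Chern and Nakahira: four safety and recovery probabilities of a diffusion are the solutions of convection-diffusion problems. Their derivation uses the Feynman–Kac formula, a singular penalization limit and Laplace inversion. We prove existence and uniqueness from one inequality, supplied by the Markov property at a fixed time, and an elementary maximum argument. No PDE theory, ellipticity or boundary regularity is used. Since the probabilities can be discontinuous, the equation is read through the infinitesimal generator. Every bounded classical solution is a solution in this sense. The same argument gives the authors' error bound for physics-informed neural networks.

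## I. Introduction

Long-term risk is expensive to sample, so it is useful to know an equation that determines it. The main result of Wang, Chern and Nakahira [1, Theorems 1–4], which goes back to [2], gives such equations for the safety margin, the exit time, the distance to the safe set and the recovery time. Two cases are derived there by sending a Feynman–Kac killing rate to infinity. The other two are derived by inverting the Laplace transform of a stationary problem.

We treat all four at once. Let $U(z,T)$ be the probability that a Markov process $Z$ started at $z$ stays in a set $M$ during $[0,T]$. Then $\mathbb E_zU(Z_h,T-h)$ is the probability of staying in $M$ during $[h,T]$, so

$$0\le \mathbb E_zU(Z_h,T-h)-U(z,T)\le \mathbb P_z(Z\text{ is outside }M\text{ at some }t\le h).\tag{1}$$

In the interior of $M$ the right side is $o(h)$, and this is the PDE. The same inequality makes survival probabilities the comparison functions needed for uniqueness. The usual difficulties are paths that touch the boundary without crossing it, and the mismatch between initial and boundary data. Both disappear because a real random variable has only countably many atoms.

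Section II reviews earlier work, and Sections III and IV fix the setting. Section V states the characterization (Theorem 1), and Section VI the error bound (Theorem 2). Section VII concludes. The proofs are in the Appendix.

## II. Related Work

### A. Equations for Risk Probabilities

Identifying a *given* smooth solution with an exit probability by a stopped Itô formula is classical [3]; see also [4] on exit-time distributions. That argument does not show that the probability solves the equation. Xue [5, Lemma 2] obtains existence and uniqueness, with Hölder regularity, for uniformly elliptic noise on a bounded $C^{2+\gamma}$ domain. Karrila and Viitasaari [6] use Hörmander's theorem, under a bracket condition and boundary regularity. These results also give smoothness, which fails in the generality of [1].

Mohajerin Esfahani, Chatterjee and Lygeros [7] obtain discontinuous viscosity solutions by dynamic programming, for nondegenerate noise. Closest to our hypotheses is Y. Wang [8], who uses the strong Markov property to show that the survival probability is a viscosity solution, and also bounds it by nonnegative classical supersolutions. Here existence and uniqueness hold in a single class, with no regularity theorem and no doubling of variables.

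Several ingredients are borrowed. Deriving a backward equation from a short first step is Kolmogorov's idea [9]. Pointwise generators and their maximum principle belong to Dynkin's theory [10]. Semicontinuous envelopes, relaxed boundary conditions, and the use of exit from open and closed sets to bracket solutions come from viscosity theory [11], [12]. Our contribution is to combine these with (1) and the counting of atoms.

### B. Physics-informed Neural Networks

The error bound [1, Theorem 5] adapts the elliptic argument of Peng et al. [13], which relies on an exponential barrier [14, Theorem 3.7]. We keep their passage from mean to uniform error. The rest follows from the lemma already used for uniqueness.

## III. Preliminaries

We write $\mathbb P_z$ and $\mathbb E_z$ for probability and expectation with initial state $z$. For a bounded function $v$, its upper and lower semicontinuous envelopes in state and time jointly are $v^*$ and $v_*$. Thus $v_*\le v\le v^*$, and the envelopes agree exactly at the continuity points of $v$. The class $C^{2,1}$ consists of functions with two continuous state derivatives and one continuous time derivative. Each $o(h)$ refers to $h\downarrow0$ at a fixed point, and no uniformity is required.

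## IV. Problem Statement

### A. System Description

Consider

$$dX_t=f(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\mathbb R^n.\tag{2}$$

We assume that $f$ and $\sigma$ are continuous and that, for every $x$, (2) has a global weak solution that is unique in law. Lipschitz coefficients suffice, and $\sigma$ may be degenerate. We use two standard properties of such equations [15, Chapters 6, 10 and 11]: the solutions form a Markov family, and the law of the path depends weakly continuously on $x$.

The safe set is $\{\phi\ge0\}$. We take $\phi\in C^2$, since its Hessian appears in the equations of [1]. For $z=(y,x)\in\mathbb R^{n+1}$, define the augmented state

$$Z_t=(Y_t,X_t),\qquad Y_t=y+\phi(X_t)-\phi(x).\tag{3}$$

It inherits both properties. By Itô's formula, $dZ_t=\rho\,dt+\zeta\,dW_t$ with

$$\rho=\begin{bmatrix}f\cdot\nabla\phi+\tfrac12\operatorname{tr}(\sigma\sigma^\top\operatorname{Hess}\phi)\\ f\end{bmatrix},\qquad \zeta=\begin{bmatrix}\nabla\phi^\top\sigma\\ \sigma\end{bmatrix}.$$

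With $D=\zeta\zeta^\top$, its generator is

$$Av=\rho\cdot\nabla v+\tfrac12\operatorname{tr}(D\operatorname{Hess}v).$$

When $D$ is differentiable, the product rule turns this into the form $\tfrac12\nabla\cdot(D\nabla v)+(\rho-\tfrac12\nabla\cdot D)\cdot\nabla v$ used in [1].

### B. Objective and Scope

Fix a level $\ell\in\mathbb R$, and put $\Phi_T=\min_{t\le T}Y_t$ and $\Theta_T=\max_{t\le T}Y_t$. Each of the following probabilities has an associated open half-space $O$ and exterior value $b$.

| Probability | Event | $O$ | $b$ |
|---|---|---|---|
| $F=\mathbb P_z(\Phi_T\ge\ell)$ | safety margin at least $\ell$ | $\{y>\ell\}$ | $0$ |
| $G=\mathbb P_z(\Phi_T\le\ell)$ | exit time at most $T$ | $\{y>\ell\}$ | $1$ |
| $Q=\mathbb P_z(\Theta_T<\ell)$ | barrier value stays below $\ell$ | $\{y<\ell\}$ | $0$ |
| $N=\mathbb P_z(\Theta_T\ge\ell)$ | recovery time at most $T$ | $\{y<\ell\}$ | $1$ |

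At $y=\phi(x)$ these are the functions of [1, Theorems 1–4], in that order. Our objective is to show that each is the solution of

$$\begin{cases}\partial_Tv=Av,& z\in O,\ T>0,\\ v=b,& z\notin\overline O,\ T\ge0,\\ v=1-b,& z\in O,\ T=0.\end{cases}\tag{4}$$

We also recover [1, Theorem 5]. The convergence of training and the experiments in [1] are outside our scope.

## V. Characterization of Probabilities

### A. Meaning of the Equation

No solution class is specified in [1], and the classical one is too small. For $dX_t=-dt$, $\phi(x)=x$ and $\ell=0$, we have

$$F=\mathbb 1_{\{y\ge T\}},\qquad 1-G=\mathbb 1_{\{y>T\}}.\tag{5}$$

We therefore use the definition of the generator as a pointwise limit, as given in [1, Section V], applied in space and time. For bounded Borel $v$ and $0<h\le T$, set

$$\Delta_hv(z,T)=v(z,T)-\mathbb E_zv(Z_h,T-h).$$

Lemma 1 in the Appendix verifies that

$$\Delta_hv=h(\partial_Tv-Av)+o(h)\quad\text{at each point near which }v\text{ is }C^{2,1}.\tag{6}$$

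**Definition 1 (Solution).** A bounded function $v$ on $\mathbb R^{n+1}\times[0,\infty)$ is a *solution* of (4) if:

- **(S1)** At the points listed in the last two lines of (4), $v$ is continuous and has the prescribed value.
- **(S2)** On $O\times(0,\infty)$, both $\Delta_hv^*$ and $\Delta_hv_*$ are $o(h)$.
- **(S3)** On $\partial O\times(0,\infty)$, we have $\Delta_hv^*\le o(h)$ wherever $v^*>b$, and $\Delta_hv_*\ge o(h)$ wherever $v_*<b$.

Condition (S3) is the usual relaxed Dirichlet condition. It holds automatically if $v$ attains the boundary value continuously.

A *classical solution* is bounded, continuous off the corner $\partial O\times\{0\}$, of class $C^{2,1}$ in $O\times(0,\infty)$, and satisfies (4) pointwise. By (6), every classical solution is a solution. Conversely, a solution satisfies $\partial_Tv=Av$ in the ordinary sense on any open part of $O\times(0,\infty)$ where it is $C^{2,1}$.

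*Remark 1.* Solutions are also viscosity solutions in $O\times(0,\infty)$. Suppose a smooth $\psi$ touches $v^*$ from above at a point, and redefine $\psi$ to equal $v^*$ outside a small neighborhood. At that point $\Delta_h\psi\le\Delta_hv^*=o(h)$, so $\partial_T\psi\le A\psi$ by (6). The argument for $v_*$ is symmetric.

### B. Forward Invariance and Forward Convergence

**Theorem 1.** *Let $u$ be any of $F,G,Q,N$, with $O$ and $b$ as in the table.*

1. *The function $u$ is a solution of (4).*
2. *If $v$ is any solution, then for every $(x,T)$ we have $v(y,x,T)=u(y,x,T)$ for all but countably many $y$.*

*In particular, $u$ is the unique solution that is right-continuous in $y$ (left-continuous in the case of $G$), and every classical solution equals $u$ at all points off the corner.*

*Proof.* See Appendix B. ∎

*Remark 2.* One-sided continuity is the usual convention for a distribution function at a jump. It is needed because the two functions in (5) solve the same problem. The data that [1] prescribes on $\{y=\ell\}$ hold for $F,Q,N$ directly from the definitions. For $G$, the definition of the exit time in [1] gives the corner value $1$ rather than the printed $0$. This is an equality convention of the kind set aside in [1, Remark 2], and Theorem 1 does not depend on it.

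## VI. Physics-informed Learning

Here the state may be either $X$ or $Z$. Let $d$ be its dimension, $A$ its generator, and $\mathcal W=\partial_T-A$ the residual operator. For a bounded open set $\Omega\subset\mathbb R^d$, put

$$\mathcal D=\Omega\times(0,T_H),\qquad \Sigma=(\partial\Omega\times[0,T_H])\cup(\Omega\times\{0\}).$$

Take $(E,j)$ to be $(\Sigma,d)$ or $(\mathcal D,d+1)$. Let $|\cdot|$ be $j$-dimensional measure and $\omega_j=\pi^{j/2}/\Gamma(j/2+1)$. Given a constant $l>0$, the quantities in [1] and [13] are

$$R_E=\inf_{p\in E,\ r>0}\frac{|B(p,r)\cap E|}{\min\{|E|,\omega_jr^j\}},\qquad \kappa_E(\delta)=\max\left\{\frac{2\delta}{R_E},\ 2l\left(\frac{\delta|E|}{lR_E\omega_j}\right)^{\frac1{j+1}}\right\}.$$

As there, $|E|$ is finite and $R_E>0$.

**Theorem 2.** *Let $u$ and $F_\theta$ belong to $C(\overline{\mathcal D})\cap C^{2,1}(\mathcal D)$, with $\mathcal Wu=0$. Suppose that:*

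1. *the mean of $|F_\theta-u|$ over $\Sigma$ is less than $\delta_1$;*
2. *the mean of $|\mathcal WF_\theta|$ over $\mathcal D$ is less than $\delta_2$;*
3. *$F_\theta$, $\mathcal WF_\theta$ and $u$ are $l/2$-Lipschitz.*

*Then, with $\tilde\delta_1=\kappa_\Sigma(\delta_1)$ and $\tilde\delta_2=\kappa_{\mathcal D}(\delta_2)$,*

$$|F_\theta-u|\le\tilde\delta_1+T\tilde\delta_2\quad\text{on }\overline{\mathcal D}.$$

*More generally, $T$ may be replaced by any smooth $q$ with $q\ge0$ and $\mathcal Wq\ge1$ on $\overline{\mathcal D}$.*

*Proof.* See Appendix C. ∎

For scalar noise magnitude $\sigma>0$, this gives the bound $\tilde\delta_1+C\tilde\delta_2/\sigma^2$ of [1, Theorem 5] with $C=\sigma^2T_H$. The horizon-independent constant in that paper's proof also follows. There $A=f\cdot\nabla+\lambda\operatorname{tr}\operatorname{Hess}$ with $\lambda=\sigma^2/2$, and $\Omega\subset\{0<x_1<L\}$. Take $\alpha=1+\sup_\Omega|f|/\lambda$ and $q=(e^{\alpha L}-e^{\alpha x_1})/\lambda$. Then $\mathcal Wq=\alpha(\alpha+f_1/\lambda)e^{\alpha x_1}\ge1$, which gives $C=2(e^{\alpha L}-1)$.

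## VII. Conclusion

Inequality (1) shows that survival probabilities solve the backward equation and can serve as their own comparison functions. This characterizes all four risk probabilities, including for degenerate noise and unbounded safe sets. The same maximum argument bounds the error of a learned approximation.

## Appendix: Proofs

### A. Two Lemmas

For an open or closed set $M$, let $U_M(z,T)=\mathbb P_z(Z_t\in M\text{ for all }t\le T)$.

**Lemma 1.**

1. *For $T>0$, we have $\Delta_hU_M\le0$ at every $z$, and $\Delta_hU_M=o(h)$ if $z$ is interior to $M$.*
2. *$U_M$ is upper semicontinuous if $M$ is closed, and lower semicontinuous if $M$ is open.*
3. *Formula (6) holds.*

*Proof.* Let $\tau$ be the exit time from an open ball about $z$. Choose a smooth $\psi$ with values in $[0,1]$, compactly supported in the ball and equal to $1$ near $z$. Since $A\psi$ is bounded and vanishes near $z$, Itô's formula and continuity of paths give

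$$\mathbb P_z(\tau\le h)\le\mathbb E_z[1-\psi(Z_{\tau\wedge h})]\le\int_0^h\mathbb E_z|A\psi(Z_t)|\,dt=o(h).\tag{7}$$

Part 1 follows from (1) and (7).

The law of $(Z_{sT})_{0\le s\le1}$ is weakly continuous in $(z,T)$. The set of paths lying in $M$ is closed if $M$ is closed, and open if $M$ is open. Part 2 is therefore the portmanteau theorem.

For part 3, (7) lets us replace $v$ by a compactly supported $C^{2,1}$ function that agrees with it near $(z,T)$. Itô's formula then gives $\Delta_hv=\mathbb E_z\int_0^h(\partial_Tv-Av)(Z_t,T-t)\,dt$, and the integrand is bounded and continuous. ∎

**Lemma 2.** *Let $w$ be bounded and upper semicontinuous on $\mathbb R^{n+1}\times[0,H]$. If $w(\cdot,0)\le0$, and $\Delta_hw\le o(h)$ wherever $w>0$, then $w\le0$.*

*Proof.* Let $C=\sup|w|$, let $K$ be a closed ball, and let $\eta>0$. The function

$$g=w-C(1-U_K)-\eta T$$

is upper semicontinuous, and $g\le0$ for $z\notin K$. If $g$ is positive somewhere, it therefore attains a positive global maximum. At that point $w>0$, so $T>0$. Maximality and $\Delta_hU_K\le0$ give

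$$0\le\Delta_hg\le\Delta_hw-\eta h\le o(h)-\eta h,$$

which is impossible. Hence $g\le0$. Now let $\eta\downarrow0$ and $K\uparrow\mathbb R^{n+1}$. Since paths are bounded on $[0,H]$, we have $U_K\to1$. ∎

### B. Proof of Theorem 1

*Reduction.* Translating $y$, changing the signs of $y$ and $\phi$, and replacing $v$ by $1-v$ all respect Definition 1. We may therefore take $O=\{y>0\}$ and $b=0$. The four probabilities reduce to

$$F=U_{\{y\ge0\}}\qquad\text{and}\qquad S=U_{\{y>0\}}.$$

By (3), changing $y$ only translates the path $Y$. Thus $F$ is right-continuous in $y$, $S$ is left-continuous, and as $\varepsilon\downarrow0$,

$$S(y+\varepsilon,x,T)=U_{\{y>-\varepsilon\}}\downarrow F,\qquad F(y-\varepsilon,x,T)=U_{\{y\ge\varepsilon\}}\uparrow S.\tag{8}$$

*Existence.* Since $S\le F$, part 2 of Lemma 1 and (8) show that both functions have upper envelope $F$ and lower envelope $S$. Both take the prescribed values in (4), so (S1) holds. Part 1 of Lemma 1 gives (S2). It also gives (S3), because $\Delta_hF\le0$ everywhere and $S\ge0$.

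*Uniqueness.* Let $v$ be a solution, $C=\sup|v|$ and $\varepsilon>0$. The function $J(z,T)=\mathbb P_z(|Y_T|<\varepsilon)$ satisfies $\Delta_hJ=0$ by the Markov property, and is lower semicontinuous as in Lemma 1. Consider the bounded upper semicontinuous functions

$$w_1=v^*-U_{\{y>-\varepsilon\}}-CJ,\qquad w_2=U_{\{y\ge\varepsilon\}}-v_*-CJ.$$

Both are nonpositive at $T=0$. For $y\ne0$ this follows from (S1), and for $y=0$ from $J=1$.

- Where $w_1>0$, we have $v^*>0$, and hence $y\ge0$. Then $\Delta_hw_1\le o(h)$ by (S2), (S3) and part 1 of Lemma 1.
- Where $w_2>0$, either $y>0$, or $y=0$ and $v_*<0$. The same three facts give $\Delta_hw_2\le o(h)$.

Lemma 2 yields $w_1\le0$ and $w_2\le0$. Letting $\varepsilon\downarrow0$ and using (8), we obtain

$$\mathbb P_z(\Phi_T>0)-C\,\mathbb P_z(Y_T=0)\ \le\ v(z,T)\ \le\ \mathbb P_z(\Phi_T\ge0)+C\,\mathbb P_z(Y_T=0).$$

Fix $(x,T)$. The laws of $\Phi_T-y$ and $Y_T-y$ do not depend on $y$, and have at most countably many atoms. Unless $-y$ is one of these atoms, the two bounds coincide and $v=S=F$. This proves part 2.

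Two functions that agree on a dense subset of $\mathbb R$ and are continuous from the same side agree everywhere. A classical solution is continuous in $y$ for $T>0$, and has the prescribed values at $T=0$ off the corner. The final assertions follow. ∎

*Remark 3.* If one only wants to identify a given classical solution $v$, counting atoms also completes the textbook stopping argument [3]. That version needs neither lemma, nor continuity of $f$ and $\sigma$. For $y,T>0$, stop $v(Z_t,T-t)$ on leaving compact sets that exhaust $O\times(0,\infty)$. By Itô's formula these are bounded martingales. Their terminal values tend to $1$ on $\{\Phi_T>0\}$ and to $0$ on $\{\Phi_T<0\}$. Hence $|v-S|\le C\,\mathbb P_z(\Phi_T=0)$, and the last two paragraphs of the proof apply.

### C. Proof of Theorem 2

We first repeat the estimate of [13]. Let $g$ be $l$-Lipschitz on $E$, with the mean of $|g|$ less than $\delta$. For $p\in E$, put $s=|g(p)|$. Then $|g|\ge s/2$ on $E\cap B(p,s/(2l))$, so

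$$\delta|E|\ge\frac s2\,R_E\min\left\{|E|,\ \omega_j\left(\frac s{2l}\right)^j\right\}.$$

Solving for $s$ gives $s\le\kappa_E(\delta)$. Thus $e=F_\theta-u$ satisfies $|e|\le\tilde\delta_1$ on $\Sigma$ and $|\mathcal We|\le\tilde\delta_2$ in $\mathcal D$.

For either sign, let $w=\max\{\pm e-\tilde\delta_1-\tilde\delta_2q,\,0\}$ on $\overline{\mathcal D}$, and let $w=0$ at states outside $\overline\Omega$. This function vanishes on $\Sigma$, so it is continuous. At a point with $T<T_H$ and $w>0$, it is locally $C^{2,1}$ and

$$\mathcal Ww=\pm\mathcal We-\tilde\delta_2\mathcal Wq\le0.$$

Lemmas 1 and 2 hold for $X$ with the same proofs as for $Z$. By (6) and Lemma 2, $w=0$ up to every time $H<T_H$, and by continuity up to $T_H$. Hence $|e|\le\tilde\delta_1+\tilde\delta_2q$. The choice $q=T$ gives the displayed bound of the theorem. ∎
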